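# A Short Proof of the Convergence Bound for the BlitzWS Working Set Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BlitzWS algorithm of Johnson and Guestrin multiplies its suboptimality gap by at most $1-(1-\epsilon_t)\xi_t$ during iteration $t$, where $\xi_t$ controls the size of the subproblem and $\epsilon_t$ controls the accuracy of its solution. We give a short, self-contained proof of this bound, with the same regions, termination conditions, and constant. The proof compares the subproblem objective with a single parabola along the line search segment. Wherever this parabola exceeds the desired bound, the subproblem and the full problem agree. The argument has no case analysis and never examines the boundary of the equivalence region.

## 1 Introduction

Working set algorithms solve a large optimization problem through a sequence of small ones. Each iteration must decide how much of the problem to keep and how accurately to solve what it keeps. Johnson and Guestrin (2018), cited below as JG, quantified both decisions for their algorithm BlitzWS. Their main theorem guarantees a prescribed decrease of the suboptimality gap whenever the subproblem agrees with the full problem on an explicit "equivalence region."

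JG's proof follows the line search segment to the point where it exits this region. There are three cases: the segment exits immediately, partway along, or never. Each case has its own argument. Since the region is open, the proof must also carry the agreement between the two objectives to its boundary.

We show that the exit point is unnecessary. The solver's two termination conditions say that a certain parabola bounds the subproblem objective at the two ends of the segment, and convexity extends this bound to the whole segment. The same parabola tests membership in the equivalence region. It then suffices to follow the parabola until it reaches the desired level.

In §2, we recall the algorithm and state the theorem. In §3, we present the new argument, apply it to exact subproblem solutions, and compare it with earlier work. We conclude in §4. Appendices A–D contain the complete proof, which uses no result from JG.

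## 2 BlitzWS and its convergence bound

The definitions and the theorem in this section are due to JG.

### 2.1 Piecewise objectives and suboptimality gaps

The problem is to minimize
$$f=\psi+\sum_{i=1}^m\phi_i$$
over $\mathbb R^n$. Each $\phi_i$ comes with a finite partition of $\mathbb R^n$ into subdomains $\mathcal X_i^{(k)}$, and with subfunctions $\phi_i^{(k)}$ such that $\phi_i=\phi_i^{(k)}$ on $\mathcal X_i^{(k)}$. All these functions map $\mathbb R^n$ to $\mathbb R\cup\{+\infty\}$ and are convex and lower semicontinuous. The function $\psi$ is 1-strongly convex, meaning that $\psi-\frac12\|\cdot\|^2$ is convex.

BlitzWS maintains a point $x_t$, a point $y_t$ with $f(y_t)$ finite, and a real number $\ell_t\le\inf f$. The suboptimality gap is
$$\Delta_t=f(y_t)-\ell_t\ge0,$$
and the algorithm stops if this gap is zero. Initially, $x_0$ and $\ell_0$ are the minimizer and minimum of $f_0=\psi+\sum_i\phi_{i,0}$, where each $\phi_{i,0}\le\phi_i$ is affine. Our proof of Theorem 2.1 allows any $x_0$ and any real $\ell_0\le\inf f$.

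Iteration $t$ uses parameters $\xi_t\in(0,1]$ and $\epsilon_t\in[0,1)$. When discussing this iteration, we abbreviate
$$x=x_{t-1},\quad y=y_{t-1},\quad d=\|x-y\|,\quad \Delta=\Delta_{t-1}>0,\quad \xi=\xi_t,\quad\epsilon=\epsilon_t.$$

### 2.2 Teardrop and capsule regions

For $0<\beta<\frac12$, let $\mathcal B(\beta)$ be the open ball with center $y+\beta(x-y)$ and radius
$$\tau(\beta)=\beta\sqrt{2\Delta}\left[1+\frac{\beta}{1-\beta}\Big(1-\frac{d^2}{2\Delta}\Big)-\frac{1-\xi}{1-2\beta}\right]_+^{1/2}.\tag{1}$$
The *teardrop* $\mathcal S$ is the union of these balls.

The algorithm works with a region that is easier to test. Define
$$r=\sup\tau(\beta),\qquad d_{\min}=\inf\big(\beta d-\tau(\beta)\big),\qquad d_{\max}=\sup\big(\beta d+\tau(\beta)\big),$$
where $\beta$ ranges over the values with $\tau(\beta)>0$. Choose a unit vector $e$ with $x-y=de$. The *capsule* $\mathcal S^{\rm cap}$ consists of the points at distance less than $r$ from the segment joining
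$$c_1=y+(d_{\min}+r)e\qquad\text{and}\qquad c_2=y+(d_{\max}-r)e.$$

### 2.3 Algorithm definition and guarantee

Iteration $t$ has three steps.

**Forming the subproblem.** For each $i$, let $k$ satisfy $c_1\in\mathcal X_i^{(k)}$. Set $\phi_{i,t}=\phi_i$ if any of the following holds, and set $\phi_{i,t}=\phi_i^{(k)}$ otherwise:

- (C1) The capsule is not contained in $\mathcal X_i^{(k)}$.
- (C2) The subfunction $\phi_i^{(k)}$ exceeds $\phi_i$ somewhere.
- (C3) The subfunction $\phi_i^{(k)}$ falls somewhere below the previous iteration's affine minorant of $\phi_{i,t-1}$.

The subproblem objective is $f_t=\psi+\sum_i\phi_{i,t}$. By construction,
$$f_t\text{ is 1-strongly convex},\qquad f_t\le f,\qquad f_t=f\text{ on }\mathcal S^{\rm cap}.\tag{2}$$

**Solving the subproblem.** A solver returns a point $z$ and a function $f_t^{\rm LB}\le f_t$, which is the sum of a quadratic minorant of $\psi$ and affine minorants of the $\phi_{i,t}$. Let $x_t$ minimize $f_t^{\rm LB}$, and let $\ell_t=f_t^{\rm LB}(x_t)$. The solver's termination conditions are
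$$f_t(z)-\ell_t\le\epsilon\Delta,\tag{3}$$
$$\ell_t-\ell_{t-1}\ge\tfrac{1-\epsilon}{2}\|z-x\|^2.\tag{4}$$

**Line search.** Let $y_t$ minimize $f$ on the segment $[y,z]$.

**Theorem 2.1 (Gap contraction for BlitzWS; JG, Theorem 4.2).** *After any iteration $T$,*
$$\Delta_T\le\Delta_0\prod_{t=1}^T\big(1-(1-\epsilon_t)\xi_t\big).$$

The proof uses only (2), (3), (4), and the line search. Condition (C3) serves to make (4) attainable.

## 3 Bounding the line search with a parabola

Parameterize the line search segment by $p(\theta)=y+\theta(z-y)$ for $0\le\theta\le1$, and define
$$G(\theta)=(1-\theta)\Big(\Delta-\tfrac12\|z-x\|^2-\tfrac\theta2\|z-y\|^2\Big).$$
This quadratic controls both the value of $f_t$ at $p(\theta)$ and the location of $p(\theta)$.

### 3.1 Combining the termination conditions

Shifting and scaling $G$ gives the comparison parabola
$$U(\theta)=\ell_t+\epsilon\Delta+(1-\epsilon)G(\theta).$$
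Condition (4) says exactly that $f(y)\le U(0)$, and condition (3) says exactly that $f_t(z)\le U(1)$. Because $f_t$ has at least as much curvature along the segment as $U$, it stays below $U$ in between.

**Lemma 3.1 (The parabola bounds the subproblem).** *We have $f(y)\le U(0)$, and $f_t(p(\theta))\le U(\theta)$ for all $\theta\in[0,1]$.*

The proof is in Appendix A.

### 3.2 Recovering the equivalence region from the parabola

The radius (1) has a simple meaning in terms of $G$.

**Lemma 3.2 (The parabola tests membership).** *For $0<\theta<1$,*
$$p(\theta)\in\mathcal B\big(\tfrac{\theta}{1+\theta}\big)\iff G(\theta)>(1-\xi)\Delta.$$

We also need the fact that the capsule encloses these balls.

**Lemma 3.3 (The capsule contains the teardrop; JG, Appendix I.1).** *We have $\mathcal S\subseteq\mathcal S^{\rm cap}$.*

The proofs are in Appendices B and C.

### 3.3 Obtaining progress during iteration $t$

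While $G(\theta)$ exceeds $(1-\xi)\Delta$, the two objectives agree at $p(\theta)$, so the line search achieves a value of at most $U(\theta)$. Since $G(1)=0$, the parabola cannot stay above this level. Following it down gives
$$\Delta_t\le\epsilon\Delta+(1-\epsilon)(1-\xi)\Delta,$$
which is the factor in Theorem 2.1. Appendix D writes out this step.

### 3.4 Exact subproblem solutions

JG also state the bound for two algorithms that solve subproblems exactly. Both take $\epsilon_t=0$, $z=x_t=\operatorname{argmin}f_t$, and $\ell_t=f_t(x_t)$.

- *Exact BlitzWS* applies (C3) to every minorant $\phi_{i,t-1}(x)+\langle g,\cdot-x\rangle$ with $g\in\partial\phi_{i,t-1}(x)$. As in JG (§4.5 and §4.7), an exact solution is taken to admit subgradients of the subproblem's terms that sum to zero. JG use this property without listing it as a hypothesis. Appendix E.2 shows that it cannot be omitted.
- *BlitzMN* minimizes $\frac12\|\cdot\|^2$ subject to linear inequalities, starting from $x_0=0$ and $\ell_0=0$. Its subproblem keeps each constraint that is active at $x$ or violated somewhere in the capsule. The point $y_t$ is the last feasible point on the segment from $y$ to $z$.

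**Corollary 3.4 (Exact solutions; JG, Theorems 2.5 and 4.1).** *Both algorithms satisfy $\Delta_T\le\Delta_0\prod_{t=1}^T(1-\xi_t)$.*

The proof is in Appendix E.1.

### 3.5 Relation to prior analyses

The closest argument is Appendix F of JG. From it we retain the use of strong convexity along the segment and the substitution $\beta=\theta/(1+\theta)$. The norm identity in our Appendix B is equivalent to their completion of the square. Analyzing a line search through a quadratic upper bound is a classical idea, used for example by Frank and Wolfe (1956).

The new step is to choose the step length from a level of the parabola, which itself certifies membership in the region. This removes several parts of the earlier proof:

- *Boundary values.* JG evaluate the objectives at the capsule's exit point, so they invoke convexity and lower semicontinuity to extend $f_t=f$ to the closure. We use this equality only inside the open region.
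- *Three separate cases.* JG's main calculation recovers $z$ from the exit point by dividing by the step length. An immediate exit therefore needs a second argument, based on the derivative of $\tau$ at zero, and a full step needs a third. Our argument covers all step lengths at once.
- *Propagating the solver's error.* JG carry (3) and (4) through a chain of estimates and then bound the resulting progress term from below. Here these conditions are the two endpoint values of one convex comparison.

BlitzWS grew out of Johnson and Guestrin (2015, 2016) and also appears in the dissertation of Johnson (2018); our comparison is with the arXiv text. Massias et al. (2017) interpret the original Blitz algorithm as aggressive safe screening. Rakotomamonjy et al. (2020) adapt it to nonconvex penalties and prove asymptotic convergence. These two works study different algorithms, and we know of no earlier proof of Theorem 2.1 other than JG's.

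## 4 Discussion

One parabola accounts for both the termination conditions and the geometry of BlitzWS. It also explains the formula (1). By Lemma 3.2, the teardrop is exactly the set of points $p(\theta)$ with $0<\theta<1$ and $G(\theta)>(1-\xi)\Delta$, as the solver's output $z$ ranges over $\mathbb R^n$. The algorithm thus preserves the objective wherever a line search could pass while the parabola still exceeds the desired bound.

## References

M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3:95–110, 1956.

T. B. Johnson. *Scaling Machine Learning via Prioritized Optimization*. PhD thesis, University of Washington, 2018.

T. B. Johnson and C. Guestrin. Blitz: A principled meta-algorithm for scaling sparse optimization. In *International Conference on Machine Learning*, 2015.

T. B. Johnson and C. Guestrin. Unified methods for exploiting piecewise linear structure in convex optimization. In *Advances in Neural Information Processing Systems 29*, 2016.

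T. B. Johnson and C. Guestrin. A fast, principled working set algorithm for exploiting piecewise linear structure in convex problems. arXiv:1807.08046, 2018.

M. Massias, A. Gramfort, and J. Salmon. From safe screening rules to working sets for faster Lasso-type solvers. arXiv:1703.07285, 2017.

A. Rakotomamonjy, R. Flamary, G. Gasso, and J. Salmon. Provably convergent working set algorithm for non-convex regularized regression. arXiv:2006.13533, 2020.

## Appendix A. Proof of Lemma 3.1

By (2), (4), and (3),
$$f_t(y)\le f(y)=\ell_{t-1}+\Delta\le U(0),\qquad f_t(z)\le\ell_t+\epsilon\Delta=U(1).$$
The coefficient of $\theta^2$ in $U$ is $\frac{1-\epsilon}2\|z-y\|^2\le\frac12\|z-y\|^2$. Since $f_t$ is 1-strongly convex, $f_t(p(\theta))-U(\theta)$ is therefore convex in $\theta$. It is nonpositive at $0$ and $1$, hence on all of $[0,1]$. ∎

## Appendix B. Proof of Lemma 3.2

Put $\beta=\theta/(1+\theta)$, $u=z-x$, and $v=z-y$, so that $x-y=v-u$. The vector from the center of $\mathcal B(\beta)$ to $p(\theta)$ is $\theta v-\beta(v-u)=\beta(u+\theta v)$. Substituting $\frac\beta{1-\beta}=\theta$ and $1-2\beta=\frac{1-\theta}{1+\theta}$ into (1), we find that $p(\theta)\in\mathcal B(\beta)$ exactly when
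$$\|u+\theta v\|^2+\theta\|v-u\|^2<2(1+\theta)\Big(\Delta-\frac{(1-\xi)\Delta}{1-\theta}\Big).$$
The cross terms on the left cancel, leaving $(1+\theta)(\|u\|^2+\theta\|v\|^2)$. Multiplying by $\frac{1-\theta}{2(1+\theta)}$ and rearranging gives $G(\theta)>(1-\xi)\Delta$. ∎

## Appendix C. Proof of Lemma 3.3

Identify $y+se$ with the real number $s$. Each nonempty ball $\mathcal B(\beta)$ has as a diameter the interval $I=(\beta d-\tau(\beta),\,\beta d+\tau(\beta))$, which lies in $J=(d_{\min},d_{\max})$. Taking the supremum of the lengths shows that $J$ has length at least $2r$. We can therefore enlarge $I$ within $J$ to an interval of length $2r$. The open ball with this larger diameter contains $\mathcal B(\beta)$. It has radius $r$ and center in $[d_{\min}+r,\,d_{\max}-r]$, so it lies in the capsule. ∎

## Appendix D. Proof of Theorem 2.1

Since $G$ is continuous and $G(1)=0$, there is a least $\hat\theta\in[0,1]$ with $G(\hat\theta)\le(1-\xi)\Delta$. For $0<\theta<\hat\theta$, Lemmas 3.2 and 3.3 place $p(\theta)$ in the capsule. The line search, (2), and Lemma 3.1 then give
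$$f(y_t)\le f(p(\theta))=f_t(p(\theta))\le U(\theta).$$
We also have $f(y_t)\le f(y)\le U(0)$. As $U$ is continuous, it follows that $f(y_t)\le U(\hat\theta)$. Subtracting $\ell_t$ yields
$$\Delta_t\le\epsilon\Delta+(1-\epsilon)(1-\xi)\Delta=\big(1-(1-\epsilon_t)\xi_t\big)\Delta_{t-1}.$$
Applying this for $t=1,\dots,T$ proves the theorem. ∎

## Appendix E. Miscellaneous proofs

Theorem 2.1 does not depend on this appendix.

### E.1 Proof of Corollary 3.4

For BlitzMN, include the constraints in $f$ and $f_t$ as indicator functions. Both algorithms then satisfy (2) and (3) with $\epsilon=0$. It remains to check (4) and, for BlitzMN, the line search.

*Exact BlitzWS.* Take $g_\psi\in\partial\psi(x)$ and $g_i\in\partial\phi_{i,t-1}(x)$ with sum zero. Then
$$\psi(z)\ge\psi(x)+\langle g_\psi,z-x\rangle+\tfrac12\|z-x\|^2,\qquad \phi_{i,t}(z)\ge\phi_{i,t-1}(x)+\langle g_i,z-x\rangle.$$
The second inequality holds for a replaced term because (C3) fails, and for a kept term because $\phi_i\ge\phi_{i,t-1}$. Summing gives (4).

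*BlitzMN.* The point $x$ still solves the previous subproblem after its inactive constraints are deleted. Since $z$ satisfies the active ones, $\langle x,z-x\rangle\ge0$, which is (4). The segment $[y,z]$ is feasible for the current subproblem, so the convex function $\frac12\|p(\theta)\|^2$ is smallest at $\theta=1$ and hence nonincreasing on $[0,1]$. The last feasible point therefore minimizes $f$ on the segment. ∎

### E.2 Proof that exact BlitzWS needs the subgradient property

Use coordinates $(a,b,w)$ on $\mathbb R^3$. Let $\iota[\cdot]$ be $0$ when its condition holds and $+\infty$ otherwise. Let $h(w)=-\sqrt w$ for $w\ge0$ and $h(w)=+\infty$ otherwise. Take
$$\psi=\tfrac12\|\cdot\|^2+\iota[w=0],\qquad\phi_1=h(w)+\iota[a\ge6],\qquad\phi_2=\iota[b\ge1].$$
The subfunctions of $\phi_1$ are $h(w)$ on $\{a\ge6\}$ and $+\infty$ elsewhere. Those of $\phi_2$ are $0$ on $\{b\ge1\}$ and $+\infty$ elsewhere. Start from $\phi_{1,0}=35-6a-w$, $\phi_{2,0}=0$, and $y_0=(8,2,0)$, so that $\Delta_0=34-17=17$.

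The capsule shrinks to $y$ as $\xi\to0$. For small $\xi_1$, iteration 1 keeps $\phi_1$ by (C3) and replaces $\phi_2$ by $0$, giving $x_1=(6,0,0)$ and $y_1=(7,1,0)$. Now $\partial\phi_1(x_1)$ is empty, so the subgradient test (C3) cannot keep $\phi_1$. For small $\xi_2$, iteration 2 replaces $\phi_1$ by $h(w)$, and thus $\ell_2\le f_2(0,1,0)=\frac12$. Since $\min f=\frac{37}2$, we obtain $\Delta_2\ge18>\Delta_0$. ∎
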